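# The Fisher Spectral Threshold Revisited: Counterexamples and a Short Proof of a Corrected Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

The Fisher Threshold Theorem of Huang (2025) asserts a phase transition in the least Fisher eigenvalue. Above a level of order $\sqrt{d/n}$, the empirical risk is said to satisfy a Polyak–Łojasiewicz (PL) inequality. Below it, local alternatives are said to be indistinguishable and a PL inequality impossible. We show that **the theorem is false as stated**, so it has no proof at full strength: both PL assertions fail for fair coins. We then give a short proof of a corrected theorem. For likelihoods that are affine in the parameter, such as mixtures with unknown weights, the PL inequality holds with exactly the claimed constant, radius and probability. The proof reflects a point through the center of the ball and applies Cauchy–Schwarz. It also covers logistic regression with bounded covariates, with a smaller constant. The indistinguishability assertion is proved in full, under fewer assumptions and with no threshold.

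## 1 Introduction

The outer products of the scores at one parameter value are easier to control than the Hessian of the empirical risk on a whole neighborhood. Huang (2025) claims that concentration of these outer products, with mild local conditions, decides whether a PL inequality holds on the neighborhood. The argument consists of a three-part lemma and six further steps. One step identifies the Hessian with the outer-product matrix and extends a bound from the center to the whole ball. The assumptions justify neither operation.

**Our goal.** We determine which assertions of the theorem are true, and prove a correct version as directly as we can.

**Main result.** Of the theorem's four assertions, three are false and one holds regardless of the threshold. The two above-threshold assertions can be recovered under a pointwise condition on the loss, provided gradient descent is kept in the ball (Theorem 4.1). This falls short of the original statement, as any correct result must (Proposition 4.3).

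**Key advances.** First, one application of Cauchy–Schwarz carries curvature from the center to the whole ball and produces Huang's constant. It needs no concentration away from the center and no stationarity at the center. Second, comparing both alternatives with the center removes the path integral and the Fisher comparability hypothesis from the lower bound. Third, four explicit examples show why the statement has to change.

**Implications.** In suitable models, a large least Fisher eigenvalue is sufficient for fast optimization. It is not necessary.

## 2 Related Work

**Fisher Matrices and Curvature.** Martens (2020) and Kunstner, Balles and Hennig (2019) explain why the empirical Fisher matrix should not be confused with the Hessian. Our above-threshold counterexamples are in the same spirit. The closest positive results control the empirical Hessian on a neighborhood by uniform convergence (Mei, Bai and Montanari, 2018), or propagate a bound from one point by self-concordance (Bach, 2010; Ostrovskii and Bach, 2021). Dalalyan and Sebbar (2018) use strong convexity of the likelihood in the mixture weights.

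**PL Inequalities.** That strong convexity implies the PL inequality and linear convergence is classical (Polyak, 1963; Karimi, Nutini and Schmidt, 2016, 2026). For projected steps we use the standard comparison with a point on a segment, as in Nesterov (2013).

**Statistical Indistinguishability.** Our lower bound, like Huang's, is Le Cam's two-point method with Pinsker's inequality; see Tsybakov (2009, Chapter 2).

**Positioning.** The setting and the form of the PL constant are Huang's. Our curvature argument combines two familiar devices. One is the Cauchy–Schwarz proof that sums of log-convex functions are log-convex. The other is the reflection which shows that a convex function bounded above on a ball is bounded below. Our contribution is their use here, together with the counterexamples. We know of no other proof or correction of the theorem.

## 3 Preliminaries

**Setup and Notation.** Let $Z_1,\dots,Z_n$ be i.i.d. observations from a model $\{P_\theta:\theta\in\Theta\subset\mathbb R^d\}$. Fix $\theta^*$ and a closed ball $B=B_r(\theta^*)\subset\Theta$ with $r>0$. For a loss $\ell$, put
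$$
L(\theta)=\frac1n\sum_{i=1}^n\ell(\theta;Z_i),\qquad s(z)=\nabla\ell(\theta^*;z),
$$
$$
\Gamma=\mathbb E\,[s(Z)s(Z)^\top],\qquad \widehat\Gamma=\frac1n\sum_{i=1}^n s(Z_i)s(Z_i)^\top,\qquad \lambda=\lambda_{\min}(\Gamma).
$$

**Assumptions.** Fix $\delta\in(0,1)$. Huang's hypotheses are the following.

- **(A1) Smoothness.** $\nabla L$ is $L_{\rm sm}$-Lipschitz on $B$.
- **(A2) Concentration at the center.** With probability at least $1-\delta$,
$$\|\widehat\Gamma-\Gamma\|_{\rm op}\le\Lambda^*:=c\sqrt{\frac{d+\log(1/\delta)}{n}}.$$
The constant $c>0$ is Huang's $C_0\sigma_{\rm eff}$.
- **(A3) KL bound.** For all $\theta\in B$,
$$\mathrm{KL}(P_\theta\|P_{\theta^*})\le\tfrac12C_{\rm KL}\,(\theta-\theta^*)^\top\Gamma(\theta-\theta^*).$$

**The Original Claims.** Let
$$\mu=\frac{(\lambda-\Lambda^*)^2}{L_{\rm sm}},$$
and say that $\mathrm{PL}(m)$ holds if $\frac12\|\nabla L(\theta)\|^2\ge m\,(L(\theta)-L(\theta^*))$ for all $\theta\in B$. Under (A1)–(A3), the theorem of Huang (2025, Section 4.1 and Theorem A.1) makes four assertions.

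- **(T1)** If $\lambda\ge2\Lambda^*$, then $\mathrm{PL}(\mu)$ holds with probability at least $1-\delta$.
- **(T2)** In that case, a gradient step $\theta\mapsto\theta^+$ of size $\eta\in(0,1/L_{\rm sm}]$ satisfies $L(\theta^+)-L(\theta^*)\le(1-\eta\mu)(L(\theta)-L(\theta^*))$.
- **(T3)** If $\lambda\le\Lambda^*/2$, there are two points of $B$, at some distance $\varepsilon>0$, such that under one of them any given estimator errs by at least $\varepsilon/2$ with probability at least $1/4$.
- **(T4)** If $\lambda\le\Lambda^*/2$, no uniform PL inequality holds on $B$.

**The Additional Hypothesis.** To link scores with curvature we use the following condition.

- **(A4) Reflection.** For every $z$, the loss $\ell(\cdot\,;z)$ is convex and $C^2$ on $B$. Write $h_v(\theta;z)=v^\top\nabla^2\ell(\theta;z)v$. There is $\kappa>0$ such that, for all $z$, all $v$ and all $\|\Delta\|\le r$,
$$h_v(\theta^*+\Delta;z)\,h_v(\theta^*-\Delta;z)\ge\kappa\,\langle s(z),v\rangle^4.$$

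This condition concerns the loss of a single observation and involves no eigenvalue or probability. Proposition 4.2 verifies it by differentiation.

**Frequently Used Facts.**

- **(F1) Taylor's formula.** If $L$ is $C^2$ and $mI\preceq\nabla^2L\preceq L_{\rm sm}I$ on $B$, then for $u,\theta\in B$,
$$\tfrac m2\|u-\theta\|^2\le L(u)-L(\theta)-\langle\nabla L(\theta),u-\theta\rangle\le\tfrac{L_{\rm sm}}2\|u-\theta\|^2.$$
- **(F2) Pinsker's inequality for products** (Tsybakov, 2009, Section 2.4). For every event $A$,
$$|P^{\otimes n}(A)-Q^{\otimes n}(A)|\le\sqrt{n\,\mathrm{KL}(P\|Q)/2}.$$

## 4 Main Theoretical Results

The appendix contains complete proofs of Theorem 4.1 and Proposition 4.2. Section 5 proves Proposition 4.3.

### 4.1 The Corrected Threshold Theorem

**Theorem 4.1.**

**(i)** *Assume (A1), (A2), (A4) and $\lambda>\Lambda^*$. Put $m=\kappa\mu$. With probability at least $1-\delta$, for all $\theta,\theta'\in B$ and $\eta\in(0,1/L_{\rm sm}]$,*
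$$\tfrac12\|\nabla L(\theta)\|^2\ge m\,\big(L(\theta)-L(\theta')\big),\tag{1}$$
$$L(\theta^+)-L(\theta')\le(1-\eta m)\,\big(L(\theta)-L(\theta')\big),\tag{2}$$
*where $\theta^+$ is the projection of $\theta-\eta\nabla L(\theta)$ onto $B$. On the same event, if $\|\nabla L(\theta^*)\|\le mr$, then every such step stays in $B$ without projection.*

**(ii)** *Assume only (A3). Let $v$ be a unit eigenvector of $\Gamma$ for $\lambda$, and put*
$$\rho=\min\{r,(4nC_{\rm KL}\lambda)^{-1/2}\},\qquad\theta_\pm=\theta^*\pm\rho v,$$
*with $\rho=r$ if $\lambda=0$. Then every estimator $\widehat\theta$ satisfies*
$$\max_\pm\ P_{\theta_\pm}^{\otimes n}\big(\|\widehat\theta-\theta_\pm\|\ge\rho\big)\ge\tfrac14.$$

**Intuition.** Under (A4), curvature can be small at a point only if it is large at the mirror image of that point. Smoothness limits how large it can be there.

**Proof sketch.** By Cauchy–Schwarz, the curvatures of $L$ at $\theta^*+\Delta$ and $\theta^*-\Delta$, in any unit direction, have product at least $\kappa(\lambda-\Lambda^*)^2$. Each is at most $L_{\rm sm}$, so each is at least $\kappa\mu$. Taylor's formula then gives (1) and (2). For (ii), both alternatives are within total variation $1/4$ of the center.

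**Remarks.** Part (ii) proves (T3) with $\varepsilon=2\rho$, without (A1), (A2) or a threshold. In part (i), taking $\theta'=\theta^*$ gives the form of (T1) and (T2). Taking $\theta'$ to minimize $L$ on $B$ gives linear convergence to the minimum value.

### 4.2 Models Satisfying the Reflection Condition

**Proposition 4.2.**

**(a) Affine likelihoods.** *Let $\ell=-\log p_\theta$, where $\theta\mapsto p_\theta(z)$ is affine and positive on $B$ for every $z$. Then (A4) holds with $\kappa=1$.*

**(b) Logistic regression.** *Let $\ell(\theta;x,y)=\log(2\cosh\langle\theta,x\rangle)-y\langle\theta,x\rangle$, with $y=\pm1$ and $\|x\|\le R$. Then (A4) holds with $\kappa=e^{-4R\|\theta^*\|}\operatorname{sech}^4(Rr)$.*

**Remarks.** For affine likelihoods, (T1) therefore holds exactly as claimed, and (T2) holds for every step that stays in $B$. This class includes multinomial models and mixtures of known densities with unknown weights. It is also the natural class for Huang's argument. Since
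$$\nabla^2\ell=\nabla\ell\,\nabla\ell^\top-\nabla^2p_\theta/p_\theta,\tag{3}$$
the Hessian equals the outer product of the scores, for all $z$ and all $\theta\in B$, precisely when the likelihood is affine.

### 4.3 Failure of the Original Statement

**Proposition 4.3.** *Each of (T1), (T2) and (T4) is false under (A1)–(A3). This is so even for identifiable, real-analytic models on finite sample spaces, with $\ell$ the negative log-likelihood and $\theta^*$ the true parameter.*

**Remarks.** The errors are in Steps 2 and 6 of the proof of Huang's Theorem A.1. Step 2 uses $\nabla L(\theta^*)=0$, which a population minimizer need not satisfy. It also asserts $\nabla^2L\succeq(\lambda-\Lambda^*)I$ away from $\theta^*$, which does not follow from (A1)–(A3). Step 6 treats fast minimization of $L$ as contradicting a lower bound for estimating $\theta$, although the two are compatible.

## 5 Counterexamples: The Threshold in Coin-Tossing Models

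Throughout, $\theta^*=0$ is the true parameter and a bar denotes a sample mean. Examples A, C and D use $d$ independent coins with scales $a_j\in(0,1]$, where $a_1=1$:
$$p_\theta(y)=\prod_{j=1}^d\frac{e^{a_j\theta_jy_j}}{2\cosh(a_j\theta_j)},\qquad y\in\{\pm1\}^d.$$
Here $s(y)=-(a_jy_j)_j$ and $\Gamma=\operatorname{diag}(a_j^2)$. For every sample,
$$\nabla^2L(\theta)=\operatorname{diag}\big(a_j^2\operatorname{sech}^2(a_j\theta_j)\big),$$
so (A1) holds with $L_{\rm sm}=1$. With $t=a_j\theta_j$, coordinate $j$ contributes
$$t\tanh t-\log\cosh t=\int_0^tu\operatorname{sech}^2u\,du\le t^2/2$$
to $\mathrm{KL}(P_\theta\|P_0)$, so (A3) holds with $C_{\rm KL}=1$. Finally, $\nabla^2L\succeq\lambda\operatorname{sech}^2(r)\,I$ on $B$. Step 2 of our proof of Theorem 4.1 uses only such a bound, and gives
$$\mathrm{PL}(\lambda\operatorname{sech}^2r)\quad\text{for every sample}.\tag{4}$$

**Example A: One fair coin (refutes (T1) and (T2)).** Let $d=1$. Then $\widehat\Gamma=\Gamma=1$, so (A2) holds for every $c$. Fix any $r$, $c$ and $\delta$, and let $n\to\infty$. Then $\Lambda^*\to0$, so eventually $\lambda\ge2\Lambda^*$, and $\mu\to1$. Also
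$$L(\theta)-L(0)=\log\cosh\theta-\theta\bar Y,\qquad\bar Y\to0\text{ in probability}.$$
At $\theta=r$, the left side of $\mathrm{PL}(\mu)$ tends to $\frac12\tanh^2r$. The right side tends to
$$\log\cosh r=-\tfrac12\log(1-\tanh^2r)>\tfrac12\tanh^2r.$$
Thus $\mathrm{PL}(\mu)$ fails with probability tending to one.

Now take a step of size $\eta=1$ from $\theta=r$. Its endpoint tends to $r-\tanh r\in(0,r)$. The left side of (T2) therefore has a positive limit, while the right side tends to zero.

**Example B: No constant and no radius (refutes weaker forms of (T1) and (T2)).** One might hope to repair the theorem by reducing $\mu$ and $r$. Fix $c$, let $n\ge4$ be even, and put $b=n/4$, $r=1/n$ and $\delta=n^{-3}$. Consider
$$p_\theta(x,y)=\tfrac14(1+\theta y+b\theta^2x),\qquad x,y\in\{\pm1\}.$$
These probabilities are positive on $B$, so (A1) holds with a deterministic constant. The model is identifiable because $\mathbb E_\theta Y=\theta$. Again $\widehat\Gamma=\Gamma=1$, so (A2) holds, and $\lambda\ge2\Lambda^*$ for large $n$. The inequality $\log t\le t-1$ gives $\mathrm{KL}(P_\theta\|P_0)\le\theta^2+b^2\theta^4\le2\theta^2$, which is (A3).

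Let $E$ be the event that $\sum_iY_i=0$ and $\sum_iX_i=2$. The central binomial probability is at least $1/(n+1)$, so
$$\mathbb P(E)=\frac n{n+2}\left[2^{-n}\binom n{n/2}\right]^2\ge\frac2{3(n+1)^2}>\delta.$$
On $E$ we have $\bar Y=0$ and $b\bar X=1/2$. Expanding the logarithm, with $n$ fixed, gives
$$L(\theta)-L(0)=b\,\overline{XY}\,\theta^3+\big(\tfrac12b^2-\tfrac14\big)\theta^4+O(\theta^5).$$
The quartic coefficient is positive. Hence the leading term has degree $k\in\{3,4\}$ and is positive on at least one side of $0$. As $\theta\to0$ from that side, $L'(\theta)=O(|\theta|^{k-1})$. So for any $\eta>0$,
$$\frac{L'(\theta)^2}{L(\theta)-L(0)}\to0,\qquad\frac{L(\theta-\eta L'(\theta))-L(0)}{L(\theta)-L(0)}\to1.$$
On $E$, both conclusions fail for every positive constant on every neighborhood of $\theta^*$.

**Example C: Many fair coins (refutes (T4)).** Let all $a_j=1$ and $d\ge3n$, so that $\Gamma=I$. The scores are bounded, so (A2) holds for some $c$. For every sample, $\widehat\Gamma$ has trace $d$ and rank at most $n$. Hence
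$$\|\widehat\Gamma-\Gamma\|_{\rm op}\ge d/n-1\ge2.$$
Every admissible $\Lambda^*$ therefore satisfies $\lambda\le\Lambda^*/2$. Yet (4) gives a PL inequality with constant $\operatorname{sech}^2r$, uniformly in the sample, in $n$ and in $d$.

**Example D: Two coins (refutes (T4) for the specific constant $\mu$).** One might read (T4) as excluding only $\mathrm{PL}(\mu)$. Put $w=\sqrt{2(2+\log(1/\delta))/n}$, and take $n$ so large that $w\le\operatorname{sech}r$. Let $d=2$, with scales $(1,a)$ where $a=w/2$. Then $\|\widehat\Gamma-\Gamma\|_{\rm op}=a|W|$, where $W$ is a mean of $n$ independent uniform signs. Hoeffding's inequality gives
$$\mathbb P(|W|>w)\le2e^{-nw^2/2}\le\delta.$$
So (A2) holds with $c=\sqrt2\,a$ and $\Lambda^*=aw=2a^2=2\lambda$, which is the below-threshold case. But $\mu=a^4\le\lambda\operatorname{sech}^2r$, so by (4), $\mathrm{PL}(\mu)$ holds for every sample.

**Summary.** Examples A and B refute (T1) and (T2). Examples C and D refute both readings of (T4). This proves Proposition 4.3. ∎

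## 6 Discussion

**Synthesis.** The two parts of Theorem 4.1 are not opposite sides of a transition. Part (ii) gives a limit on statistical resolution at every value of $\lambda$, including those for which part (i) gives fast optimization.

**Scope and limitations.** Condition (A4) is sufficient but not necessary. For example, it excludes the Gaussian location model, whose Hessian is constant and whose scores are unbounded. We recover the constant $\mu$ when $\kappa=1$. Example A is a logistic model, so some loss in the constant is unavoidable for that class. We have not examined the other results of Huang (2025).

## 7 Conclusion

The Fisher Threshold Theorem cannot be proved as stated. Its two-point bound is true without a threshold, and its claim that PL inequalities are impossible below the threshold is false. Its above-threshold PL inequality is false in general. For affine likelihoods that inequality is true with the stated constant, by reflection and Cauchy–Schwarz.

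# Appendix

## Proof Roadmap and Dependencies

| Result | Assumptions | Tools |
|---|---|---|
| Theorem 4.1(i) | (A1), (A2), (A4) | Cauchy–Schwarz, Taylor's formula |
| Theorem 4.1(ii) | (A3) | Pinsker's inequality |
| Proposition 4.2 | Form of the loss | Differentiation |

No lemma of Huang (2025) is used.

## Theorem 4.1

### (a) Setting

Steps 1–3 prove part (i) and take place on the event in (A2). Step 4 proves part (ii) independently.

### (b) Proof

**Step 1: Reflection.** Since $L$ is $C^2$, (A1) gives $\nabla^2L\preceq L_{\rm sm}I$ on $B$. Fix $\theta\in B$ and a unit vector $v$, and let $\tilde\theta=2\theta^*-\theta\in B$. Applying (A2), (A4), Cauchy–Schwarz and (A1) in turn,
$$
\begin{aligned}
\sqrt\kappa\,(\lambda-\Lambda^*)
&\le\frac1n\sum_i\sqrt\kappa\,\langle s(Z_i),v\rangle^2\\
&\le\frac1n\sum_i\sqrt{h_v(\theta;Z_i)\,h_v(\tilde\theta;Z_i)}\\
&\le\sqrt{v^\top\nabla^2L(\theta)v\ \cdot\ v^\top\nabla^2L(\tilde\theta)v}\\
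&\le\sqrt{L_{\rm sm}\ v^\top\nabla^2L(\theta)v}.
\end{aligned}
$$
The left side is positive, so squaring gives $\nabla^2L\succeq mI$ on $B$. In particular $m\le L_{\rm sm}$.

**Step 2: The PL inequality.** Write $g=\nabla L(\theta)$ and $D=\theta'-\theta$. By (F1) and completing the square,
$$L(\theta')-L(\theta)\ge\langle g,D\rangle+\frac m2\|D\|^2\ge-\frac{\|g\|^2}{2m}.\tag{5}$$
This is (1).

**Step 3: The linear rate.** Let
$$Q(u)=L(\theta)+\langle g,u-\theta\rangle+\frac{\|u-\theta\|^2}{2\eta}.$$
The projection $\theta^+$ minimizes $Q$ on $B$, and $L\le Q$ on $B$ by (F1). Since $\eta m\le1$, the point $\theta+\eta mD$ lies in $B$. Using (5) in the last inequality,
$$
\begin{aligned}
L(\theta^+)\le Q(\theta+\eta mD)
&=L(\theta)+\eta m\Big(\langle g,D\rangle+\frac m2\|D\|^2\Big)\\
&\le L(\theta)+\eta m\big(L(\theta')-L(\theta)\big).
\end{aligned}
$$
This is (2).

The map $T(\theta)=\theta-\eta\nabla L(\theta)$ has Jacobian $I-\eta\nabla^2L$, of norm at most $1-\eta m$ on $B$. Hence
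$$\|T(\theta)-\theta^*\|\le(1-\eta m)r+\eta\|\nabla L(\theta^*)\|,$$
which is at most $r$ when $\|\nabla L(\theta^*)\|\le mr$.

**Step 4: Indistinguishability.** The two events $A_\pm=\{\|\widehat\theta-\theta_\pm\|<\rho\}$ are disjoint. So $P_{\theta^*}^{\otimes n}(A_\sigma)\le1/2$ for some sign $\sigma$. By (A3) and the choice of $\rho$,
$$n\,\mathrm{KL}(P_{\theta_\sigma}\|P_{\theta^*})\le\tfrac12nC_{\rm KL}\lambda\rho^2\le\tfrac18.$$
Then (F2) gives $P_{\theta_\sigma}^{\otimes n}(A_\sigma)\le\frac12+\frac14$, which proves (ii). ∎

### (c) Remarks

*Assuming the missing Hessian bound.* Steps 2 and 3 use only $mI\preceq\nabla^2L\preceq L_{\rm sm}I$. If Huang's unproved bound $\nabla^2L\succeq(\lambda-\Lambda^*)I$ is taken as a hypothesis in place of (A4), they give (1) and (2) with the constant $\lambda-\Lambda^*\ge\mu$. That bound can fail even for affine likelihoods. In the Bernoulli$(\theta)$ model with $\theta^*=1/4$ and $r=1/12$, we have $L''(1/3)\to63/16<16/3=\lambda$ as $n\to\infty$. Step 1 does not need it.

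*Staying in the ball.* Some proviso on the iterates is necessary. For the affine model $p_\theta(y)=(1+\theta y)/2$ with $y=\pm1$ and $\theta^*=0$, we have $\widehat\Gamma=\Gamma=1$ and $L'(\theta)=(\theta-\bar Y)/(1-\theta^2)$. If $n$ is odd and $r<1/n$, then $L'$ has no zero on $B$. Unprojected gradient descent then leaves $B$ for every fixed step size.

## Proposition 4.2

### (a) Setting

Fix $z$, $v$ and $\|\Delta\|\le r$. Write $s=s(z)$ and $h_\pm=h_v(\theta^*\pm\Delta;z)$. The formulas below show that $h_\pm\ge0$, so both losses are convex on $B$.

### (b) Proof

**Step 1: Affine likelihoods.** Put $t=\langle s,\Delta\rangle$. Since $p_\theta$ is affine, $p_{\theta^*\pm\Delta}=p_{\theta^*}(1\mp t)$, and positivity forces $|t|<1$. By (3), $h_\pm=\langle s,v\rangle^2/(1\mp t)^2$. Therefore
$$h_+h_-=\frac{\langle s,v\rangle^4}{(1-t^2)^2}\ge\langle s,v\rangle^4.$$

**Step 2: Logistic regression.** Put $u=\langle\theta^*,x\rangle$ and $t=\langle\Delta,x\rangle$. Then
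$$h_\pm=\langle x,v\rangle^2\operatorname{sech}^2(u\pm t),\qquad s=(\tanh u-y)\,x=-y\,e^{-yu}\operatorname{sech}(u)\,x.$$
Since $\cosh(u+t)\cosh(u-t)\le\cosh^2u\,\cosh^2t$,
$$h_+h_-\ge\langle x,v\rangle^4\operatorname{sech}^4u\,\operatorname{sech}^4t=e^{4yu}\operatorname{sech}^4(t)\,\langle s,v\rangle^4.$$
The bounds $|u|\le R\|\theta^*\|$ and $|t|\le Rr$ give the stated $\kappa$. ∎
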